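# Critical Friction of Low-Cost Randomized ULMC Methods: Low and High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized midpoint method (RMM) for underdamped Langevin dynamics uses two gradients per step. ALUM and the low-cost randomized integrators of Lyu, Wang and Yang drop the force from its predictor and keep its order of convergence. We show that this saving has a price at low friction, and that the price depends on the dimension. For stepsize $h$, friction of order $\min\{h^2,dh^3\}$ keeps the second moments of these one-gradient schemes bounded for dissipative potentials with Lipschitz gradient. The order $h^3$ is sharp in bounded dimension. The order $h^2$ is sharp once $d\ge h^{-1}\log^2(1/h)$: below it, the $\mathcal W_1$-error grows exponentially, from every initial law, for a smooth strongly convex potential of condition number at most $10$. Consequently, the best worst-case relaxation time of these schemes at condition number $\kappa$ has order $\kappa^{3/4}$. Reusing the previous gradient in the predictor gives stability at friction of order $h^3$ in every dimension, and relaxation time $O(\kappa^{2/3})$, with one gradient and two Gaussians per step.

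## 1 Introduction

Underdamped Langevin Monte Carlo (ULMC) methods sample a density proportional to $e^{-U}$ on $\mathbb R^d$ by discretizing

$$
dX_t=V_t\,dt,\qquad dV_t=-\gamma V_t\,dt-\nabla U(X_t)\,dt+\sqrt{2\gamma}\,dW_t. \tag{1.1}
$$

The invariant law is $\pi\propto e^{-H}$, where $H(x,v)=U(x)+\frac12|v|^2$. We choose units in which $\nabla U$ is $1$-Lipschitz.

The RMM of Shen and Lee [2] predicts the position at a uniformly random time within each step and evaluates the force there. The predictor itself needs a gradient and a Gaussian vector. ALUM [3] omits that gradient. Lyu, Wang and Yang [1] omit the Gaussian vector as well, which gives their low-cost randomized integrators (LC-RIs). We call ALUM and the LC-RIs *force-free* schemes, after their predictors. In [1], all these methods receive the same error bound $O(d^{1/2}h^{3/2})$ when the friction is at least of order one.

For an $m$-strongly convex potential, however, (1.1) attains its accelerated rate at the low friction $\gamma\asymp\sqrt m$ [4]. There the energy injected by a discretization competes with the energy removed by friction. The uniform moment bound in [1, Proposition 4.1] treats all predictors alike and requires $\gamma\gtrsim h$. This suggests a first question.

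**(Q1).** *How much friction does a force-free scheme need, and is it more than RMM needs?*

The closest earlier results concern deterministic evaluation times. Goujaud, Taylor and Dieuleveut [5] ruled out acceleration of the heavy-ball method by constructing cycles, and Hernanz [6] found its optimal rate constant using spirals. Bou-Rabee [7] transferred the cycles to Strang splittings of (1.1). These examples have dimension at most two, and they rely on knowing where the gradient will be queried.

With random evaluation times, Altschuler, Chewi and Zhang [8] obtained a warm-start guarantee with $\kappa^{5/6}$ dependence for a three-gradient scheme. He and Zhang [9] accelerated the noiseless heavy-ball method by sampling evaluation times within fixed intervals, and obtained a better upper bound by randomizing the intervals too. Chen, Chewi, Lu and Zhang [10] proved lower bounds on the bias of RMM. I know of no earlier nonlinear instability result for a randomized scheme. Two further questions arise.

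**(Q2).** *Does the necessary friction depend on the dimension?*

**(Q3).** *Can a scheme with one gradient and two Gaussians have the stability guarantee of RMM?*

The contributions of this paper are as follows.

- **Instability in high dimension.** If $d\ge h^{-1}\log^2(1/h)$ and $\gamma\le ch^2$, every force-free scheme diverges in $\mathcal W_1$ on some well-conditioned strongly convex potential (Theorem 4.3). This matches the dimension-free sufficient condition $\gamma\ge Ch^2$ of Theorem 4.1, which is a constant-step stochastic counterpart of the fixed-interval result of [9].
- **Stability in low dimension.** The condition $\gamma\ge Cdh^3$ is also sufficient, without convexity (Theorem 4.2). Instability at friction of order $h^2$ therefore requires $d\gtrsim1/h$, so the dimension in Theorem 4.3 is optimal up to the logarithmic factor.
- **A remedy at the same cost.** Inserting the previous gradient into the predictor gives stability for $\gamma\ge Ch^3$ in all dimensions (Theorem 4.1).

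**Table 1.** Critical friction and relaxation time, as defined in Section 4.

| Algorithm | Gradients | Gaussians | Critical friction, $d$ bounded | Critical friction, $d\ge h^{-1}\log^2\frac1h$ | Relaxation time |
|---|---|---|---|---|---|
| RMM | 2 | 3 | $O(h^3)$ | $O(h^3)$ | $O(\kappa^{2/3})$ |
| ALUM | 1 | 3 | $\Theta(h^3)$ | $\Theta(h^2)$ | $\Theta(\kappa^{3/4})$ |
| LC-RIs | 1 | 2 | $\Theta(h^3)$ | $\Theta(h^2)$ | $\Theta(\kappa^{3/4})$ |
| LC-RRI (new) | 1 | 2 | $O(h^3)$ | $O(h^3)$ | $O(\kappa^{2/3})$ |

Section 2 describes the schemes, and Section 3 gives one-step estimates. The main results are stated in Section 4 and proved in Sections 5 and 6. Section 7 concludes.

## 2 Randomized ULMC algorithms: old and new

### 2.1 Notation

Throughout, $0<\gamma\le1$ and $0<h\le h_0$ with $h_0$ sufficiently small. The iterates are $Z_k=(X_k,V_k)$, and one step takes $z=(x,v)$ to $z^+=(x^+,v^+)$. Each step draws an independent uniform variable $\tau\in[0,1]$, and we put $s=\tau-\frac12$. In one-step computations the current state is fixed, and $\mathbb E$ averages over the randomness of that step.

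### 2.2 Existing algorithms

In the formulation of [1], one step is

$$
\begin{aligned}
Y&=x+\tau h\Phi_1(\tau h)v-\zeta+\xi^y,\\
x^+&=x+h\Phi_1(h)v-h^2(1-\tau)\Phi_2(h-\tau h)\nabla U(Y)+\xi^x,\\
v^+&=\Psi_1(h)v-h\Psi_2(h-\tau h)\nabla U(Y)+\xi^v,
\end{aligned}\tag{2.1}
$$

where

$$
\xi^x=\sqrt{2\gamma}\int_0^h(h-t)\Phi_2(h-t)\,dW_t,\qquad \xi^v=\sqrt{2\gamma}\int_0^h\Psi_2(h-t)\,dW_t .
$$

The coefficient functions are as follows.

| | $\Phi_1(t)$ | $\Phi_2(t)$ | $\Psi_1(t)$ | $\Psi_2(t)$ |
|---|---|---|---|---|
| RMM, ALUM, LC-REI | $\frac{1-e^{-\gamma t}}{\gamma t}$ | $\frac{1-e^{-\gamma t}}{\gamma t}$ | $e^{-\gamma t}$ | $e^{-\gamma t}$ |
| LC-RTI | $1-\frac{\gamma t}2$ | $1$ | $1-\gamma t+\frac{\gamma^2t^2}2$ | $1-\gamma t$ |
| LC-RPI | $\frac2{2+\gamma t}$ | $1$ | $\frac{2-\gamma t}{2+\gamma t}$ | $\frac1{1+\gamma t}$ |

The three LC-RIs have $\xi^y=0$. For RMM and ALUM, $\xi^y$ is given by the formula for $\xi^x$ with $\tau h$ in place of $h$. The force-free schemes have $\zeta=0$, whereas RMM has

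$$
\zeta=c_\tau\nabla U(x),\qquad c_\tau=\gamma^{-1}\tau h\,(1-\Phi_1(\tau h))=\tfrac12\tau^2h^2(1+O(\gamma h)).
$$

In every case,

$$
\Phi_i,\Psi_i=1+O(\gamma h)\ \text{ on }[0,h],\qquad \Psi_1(h)=1-\gamma h\Phi_1(h)\ge1-\gamma h. \tag{2.2}
$$

For the scalar potential $ax^2/2$ with $|a|\le1$, a force-free step without its Brownian terms is multiplication by

$$
A_a(\tau)=\begin{pmatrix}1&h\Phi_1(h)\\0&\Psi_1(h)\end{pmatrix}-a\,b(\tau)\begin{pmatrix}1&\tau h\Phi_1(\tau h)\end{pmatrix},\qquad
b(\tau)=\begin{pmatrix}h^2(1-\tau)\Phi_2(h-\tau h)\\h\Psi_2(h-\tau h)\end{pmatrix}.\tag{2.3}
$$

Write $\bar A_a=\mathbb EA_a(\tau)$. Expanding the determinants with (2.2) gives

$$
\det A_a(\tau)=\Psi_1(h)+O(\gamma h^3),\qquad \det\bar A_a=\Psi_1(h)+\tfrac1{12}a^2h^4+O(\gamma h^3). \tag{2.4}
$$

**Lemma 2.1.** *For fixed $h,\gamma,d$, each force-free scheme has a positive transition density that is bounded uniformly in both arguments.*

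**Proof.** For an LC-RI, $z^+$ given $\tau$ is Gaussian with a fixed nondegenerate covariance.

An ALUM step runs (1.1) with $U=0$ for time $\tau h$, applies the kick $v\mapsto v-h\nabla U(x)$, and runs the free dynamics for the remaining time. One of the two free runs lasts at least $h/2$ and so has a bounded density. The kick preserves volume, and a free run multiplies the supremum of a density by at most $e^{\gamma hd}$. The last run gives positivity. ∎

### 2.3 A new low-cost algorithm

The *low-cost randomized recycling integrator* (LC-RRI) is LC-REI with

$$
\zeta=c_\tau G_k,\qquad G_0=\nabla U(X_0),\qquad G_{k+1}=\nabla U(Y_k),
$$

where $Y_k$ is the predictor at step $k$. After initialization it uses one gradient and two Gaussians per step. Reusing a gradient in a predictor is an old device, familiar from Popov's variant of the extragradient method [11].

## 3 One-step Lyapunov and energy estimates

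**Assumption 3.1 (Gradient Lipschitz and dissipativity).** The potential $U$ is nonnegative and $\nabla U$ is $1$-Lipschitz. For some $\vartheta\in(0,1]$ and $D\ge0$,

$$
\langle x,\nabla U(x)\rangle\ge\vartheta\big(U(x)+\gamma^2|x|^2\big)-D\qquad\text{for all }x.
$$

This form of dissipativity follows [12]. The first two conditions give $|\nabla U|^2\le2U$ and $U(x)\le2U(0)+|x|^2$. Hence the condition $\langle x,\nabla U(x)\rangle\ge\mu|x|^2-\mu'd$ of [1] implies the displayed inequality with $\vartheta=\mu/2$. In Sections 3–5, the constants $c,C,h_0$ depend only on $\vartheta$.

We use the Lyapunov function of [1], which goes back to [13]:

$$
\mathcal V(x,v)=U(x)+\tfrac14|\gamma x+v|^2+\tfrac14|v|^2=H(x,v)+\tfrac\gamma2\langle x,v\rangle+\tfrac{\gamma^2}4|x|^2 .
$$

It satisfies $|v|^2+|\nabla U(x)|^2+\gamma^2|x|^2\le C\mathcal V$. Without an argument, $\mathcal V$ means $\mathcal V(z)$.

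Let $z^\circ=(x^\circ,v^\circ)$ be the step (2.1) with the same $\tau$, with $\gamma=0$ and with no noise. Let $Y^\circ$ be its predictor, and put

$$
\Delta=H(z^\circ)-H(z),\qquad \eta^2=|\xi^v|^2+h^{-2}\big(|\xi^x|^2+|\xi^y|^2\big).
$$

The Gaussian vectors of Section 2.2 satisfy $\mathbb E\eta^2\le C\gamma hd$, and $\mathbb Ee^{t\eta^2}\le e^{Ct\gamma hd}$ for $0\le t\le c/(\gamma h)$.

**Lemma 3.1 (Pathwise drift).** *Let Assumption 3.1 hold and let $\gamma\ge h^3$. For RMM and the force-free schemes, and for arbitrary vectors $\xi^x,\xi^v,\xi^y$,*

$$
\mathcal V(z^+)\le(1-c\gamma h)\mathcal V+\Delta+\mathcal N+C(\gamma hD+\eta^2),
$$

*where $\mathcal N=\langle\nabla H(z^\circ),(\xi^x,\xi^v)\rangle+\frac\gamma2\langle x,\xi^v+\gamma\xi^x\rangle$.*

For the Brownian noise in (2.1), $\mathcal N$ given $\tau$ is a centered Gaussian with variance at most $C\gamma h\mathcal V$.

**Proof.** Call a term *negligible* if it is $O(\gamma h^2\mathcal V+\sqrt{\gamma h\mathcal V}\,\eta+\eta^2)$. Note that $h^2\le\sqrt{\gamma h}$. Since $Y-Y^\circ=O(\gamma h^2\sqrt{\mathcal V}+h\eta)$, we have

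$$
\begin{aligned}
x^+-x^\circ&=\xi^x+O(\gamma h^2\sqrt{\mathcal V}+h^3\eta),\\
v^+-v^\circ&=-\gamma hv+\xi^v+O(\gamma h^2\sqrt{\mathcal V}+h^2\eta).
\end{aligned}\tag{3.1}
$$

The gradient of $H$ is $1$-Lipschitz, and $v^\circ=v+O(h\sqrt{\mathcal V})$. Up to negligible terms, therefore,

$$
H(z^+)=H(z^\circ)-\gamma h|v|^2+\langle\nabla H(z^\circ),(\xi^x,\xi^v)\rangle .
$$

Put $\delta x=x^+-x=hv+O(h^2\sqrt{\mathcal V}+h\eta)$ and $\delta v=v^+-v=O(h\sqrt{\mathcal V}+\eta)$. Up to negligible terms, the increment of $\mathcal V-H$ is

$$
\tfrac\gamma2\langle x,\delta v+\gamma\,\delta x\rangle+\tfrac{\gamma h}2|v|^2 .
$$

By (2.2), $\delta v+\gamma\,\delta x=-hb'\nabla U(Y)+\xi^v+\gamma\xi^x$ for a scalar $b'\in[\frac12,2]$. Apply Assumption 3.1 at the point $Y$ and use $|Y-x|\le Ch(\sqrt{\mathcal V}+\eta)$. This gives

$$
\langle x,\nabla U(Y)\rangle\ge\vartheta\big(U(x)+\gamma^2|x|^2\big)-D-Ch(\sqrt{\mathcal V}+\eta)^2 .
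$$

The dissipative terms add up to at most

$$
-\tfrac{\gamma h}2|v|^2-\tfrac{\vartheta\gamma h}4\big(U(x)+\gamma^2|x|^2\big)\le-\tfrac{\vartheta\gamma h}4\mathcal V .
$$

By Young's inequality, the negligible terms are at most $\frac{\vartheta\gamma h}8\mathcal V+C\eta^2$. ∎

Next define the linear functional

$$
\Lambda f=\tfrac12\int_0^1tf(t)\,dt-\tfrac16f(1)-\tfrac1{12}f(0),
$$

which vanishes on affine functions, and set

$$
B(x,v)=\Lambda\big[t\mapsto U(x-(1-t)hv)\big].
$$

Subtracting affine functions inside $\Lambda$ shows that

$$
|B|\le Ch^2|v|^2,\qquad|\nabla_xB|\le Ch|v|,\qquad|\nabla_vB|\le Ch^2|v|. \tag{3.2}
$$

**Lemma 3.2 (Energy error).** *For RMM, $\mathbb E\Delta=O(h^4\mathcal V)$. For the force-free schemes, $\mathbb E\Delta=O(h^3\mathcal V)$, and the corrected error*

$$
\widetilde\Delta=\Delta+\tfrac{h^2}{12}\big(|\nabla U(x^\circ)|^2-|\nabla U(x)|^2\big)-24\,s\,B(z^\circ)
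$$

*satisfies $|\widetilde\Delta|\le Ch^2\mathcal V$ and $\mathbb E\widetilde\Delta=O(h^4\mathcal V)$.*

**Proof.** For RMM, let $z_t=(x_t,v_t)$ be the Hamiltonian flow started at $z$. Then $|Y^\circ-x_{\tau h}|\le Ch^3\sqrt{\mathcal V}$. The integral equations for $z_h$ give $|z^\circ-z_h|\le Ch^2\sqrt{\mathcal V}$ and $|\mathbb Ez^\circ-z_h|\le Ch^4\sqrt{\mathcal V}$. Expanding $H$ at $z_h$, where $H(z_h)=H(z)$, proves the claim.

For a force-free scheme, put $g_t=\nabla U(x+thv)$ and $\Gamma(t)=|g_t|^2$. Then

$$
x^\circ=x+hv-h^2(1-\tau)g_\tau,\qquad v^\circ=v-hg_\tau,\qquad \langle g_t,g_{t'}\rangle=\tfrac12\big(\Gamma(t)+\Gamma(t')\big)+O(h^2\mathcal V).
$$

It follows that

$$
\Delta=\big[U(x+hv)-U(x)-h\langle v,g_\tau\rangle\big]+\tfrac{h^2}2\big[\tau\Gamma(\tau)-(1-\tau)\Gamma(1)\big]+O(h^4\mathcal V).
$$

The first bracket is $O(h^2\mathcal V)$ and has mean exactly zero. Since $\Gamma$ varies by $O(h\mathcal V)$ on $[0,1]$, we obtain $\mathbb E\Delta=O(h^3\mathcal V)$. Moreover, $|\nabla U(x^\circ)|^2=\Gamma(1)+O(h^2\mathcal V)$, so the first two terms of $\widetilde\Delta$ together have mean $h^2\Lambda\Gamma+O(h^4\mathcal V)$.

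For the last term, note that $x^\circ-(1-t)hv^\circ=x+thv+h^2(\tau-t)g_\tau$. The value of $U$ at this point is

$$
U(x+thv)+\tfrac{h^2}2(\tau-t)\big(\Gamma(\tau)+\Gamma(t)\big)+O(h^4\mathcal V).
$$

The functional $\Lambda$ annihilates $(\tau-t)\Gamma(\tau)$. Thus $B(z^\circ)$ equals $\frac{h^2}2\tau\Lambda\Gamma+O(h^4\mathcal V)$ plus a term independent of $\tau$. As $\mathbb E[s\tau]=\frac1{12}$, the mean of $24sB(z^\circ)$ is also $h^2\Lambda\Gamma+O(h^4\mathcal V)$. The pointwise bound follows from the expansion of $\Delta$ and (3.2). ∎

The term $24sB(z^\circ)$ would be centered if $\tau$ were independent of the state *after* the step. The lemma thus splits the energy error into forward and backward centered parts, in the spirit of the Lyons–Zheng decomposition [14]. Corrections to the potential proportional to $h^2|\nabla U|^2$ are classical [15].

## 4 Main results: stability and instability at low friction

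### 4.1 Uniform-in-time moment bounds

**Theorem 4.1 (Dimension-free stability).** *Let Assumption 3.1 hold. Suppose that the scheme is force-free and $\gamma\ge Ch^2$, or that it is RMM or LC-RRI and $\gamma\ge Ch^3$. Then, for every initial state $z_0$ and every $k$,*

$$
\mathbb E\mathcal V(Z_k)\le e^{-c\gamma hk}\mathcal V(z_0)+C(D+d).
$$

**Theorem 4.2 (Stability in low dimension).** *Let Assumption 3.1 hold, and suppose that the scheme is force-free and $\gamma\ge Cdh^3$. Then $\sup_k\mathbb E|Z_k|^2<\infty$ for every initial state.*

### 4.2 Instability and sharpness

**Theorem 4.3 (Instability in high dimension).** *There are absolute constants $c,h_0>0$ with the following property. Let*

$$
h\le h_0,\qquad 0<\gamma\le ch^2,\qquad d\ge h^{-1}\log^2(1/h).
$$

*For each force-free scheme there is a potential $U\in C^\infty(\mathbb R^d)$ with $U(0)=0$, $\nabla U(0)=0$ and $\frac1{10}I\preceq\nabla^2U\preceq I$ such that, for every initial law,*

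$$
\liminf_{k\to\infty}\frac1k\log\mathbb E|X_k|\ge ch^3 .
$$

*In particular, $\mathcal W_1(\mathrm{Law}(Z_k),\pi)\to\infty$, and the scheme has no invariant law with a finite first moment.*

Let $\mathcal P_d$ be the class of nonnegative potentials on $\mathbb R^d$ with $1$-Lipschitz gradient for which $\langle x,\nabla U(x)\rangle-|x|^2/10$ is bounded below. The *critical friction* $\gamma_\star(h,d)$ is the supremum of those $\gamma\le1$ for which some $U\in\mathcal P_d$ and some initial state give $\sup_k\mathbb E|Z_k|^2=\infty$.

**Corollary 4.1 (Critical friction).** *For every force-free scheme,*

$$
ch^3\le\gamma_\star(h,d)\le C\min\{h^2,dh^3\},
$$

*and $\gamma_\star(h,d)\ge ch^2$ when $d\ge h^{-1}\log^2(1/h)$. For RMM and LC-RRI, $\gamma_\star(h,d)\le Ch^3$ for all $d$.*

**Proof.** Only the bound $ch^3$ is not contained in the theorems. If $\gamma\le h^3/20$, then $\det\bar A_1>1$ by (2.4). Hence $\mathbb EZ_k$ is unbounded for $U=|x|^2/2$ and a suitable initial state. ∎

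Now let $\kappa=1/m\ge10$. Call a rate $\lambda>0$ *attainable* if some pair $h\le h_0$, $\gamma\le1$ has the following property. For every $d$ and every smooth $U$ with $mI\preceq\nabla^2U\preceq I$ and minimum $U(0)=0$, there is $C'<\infty$ such that

$$
\mathbb E|Z_k|^2\le C'\big(e^{-\lambda k}|z_0|^2+1\big)\qquad\text{for all }k\text{ and }z_0 .
$$

The *relaxation time* is the infimum of $1/\lambda$ over attainable rates.

**Corollary 4.2 (Relaxation time).** *The relaxation time is $\Theta(\kappa^{3/4})$ for each force-free scheme, and $O(\kappa^{2/3})$ for RMM and LC-RRI.*

**Proof.** With $\gamma=\sqrt m$, Assumption 3.1 holds with $\vartheta=\frac12$ and $D=0$. The upper bounds follow from Theorem 4.1 with $h=cm^{1/4}$ and $h=cm^{1/6}$, respectively.

Conversely, suppose that a force-free scheme attains $\lambda$. Theorem 4.3 forces $h\le C\sqrt\gamma$. Taking $U=mx^2/2$ and $|z_0|\to\infty$ shows that the spectral radius of $\bar A_m$ is at most $e^{-\lambda/2}$. By (2.4), this radius is at least $1-C\gamma h$. By (2.3), $\det(I-\bar A_m)=O(mh^2)$ and $\operatorname{tr}(I-\bar A_m)\ge\gamma h/2$, so some eigenvalue lies within $Cmh/\gamma$ of $1$. Therefore

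$$
\lambda\le C\sqrt\gamma\,\min\{\gamma,m/\gamma\}\le Cm^{3/4}.\qquad∎
$$

**Remark 4.1.** LC-RRI keeps the finite-time accuracy of LC-REI. From the same state and with the same randomness, their steps differ by $O(h^3|G_k|)$, and the LC-REI step is $(1+Ch)$-Lipschitz. Also $|G_{k+1}|\le C\sqrt{\mathcal V(Z_k)}+h^2|G_k|$. By Theorem 4.1 and Grönwall's inequality, the two chains differ in $L^2$ by $O\big(h^2\sqrt{\mathcal V(z_0)+D+d}\big)$ on bounded time intervals.

## 5 Proofs of Theorems 4.1 and 4.2: uniform moment bounds

### 5.1 Proof of Theorem 4.1

For RMM and the force-free schemes, Lemmas 3.1 and 3.2 give

$$
\mathbb E\mathcal V(z^+)\le(1-c\gamma h)\mathcal V+C\gamma h(D+d)
$$

under the stated conditions on $\gamma$. Iteration proves the claim.

For LC-RRI, put $\delta_k=G_k-\nabla U(X_k)$. Its step is the RMM step with $\xi^y=-c_\tau\delta_k$, so $\mathbb E\eta^2\le C\gamma hd+h^2|\delta_k|^2$. The same lemmas give

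$$
\mathbb E\mathcal V(z^+)\le(1-c\gamma h)\mathcal V+C\gamma h(D+d)+C_1h^2|\delta_k|^2 .
$$

Furthermore, $|\delta_{k+1}|\le|Y-x^+|\le Ch(\sqrt{\mathcal V}+\eta)$. For $\gamma\ge Ch^3$, the quantity $\mathcal V(Z_k)+2C_1h^2|\delta_k|^2$ therefore satisfies the first recursion, with new constants. Since $\delta_0=0$, the claim follows. ∎

### 5.2 Proof of Theorem 4.2

We follow a weighted $L^2$-norm of the density of $Z_k$, in which the backward centered term of Lemma 3.2 can be averaged. The cost is a Jacobian factor, through which the dimension enters. Put

$$
\mathcal E(z)=1+\mathcal V(z)+\tfrac{h^2}{12}|\nabla U(x)|^2,\qquad \mathcal E_\tau(z)=\mathcal E(z)-24sB(z),
$$

and let $q\ge1$.

*Step 1: backward estimate.* For a fixed point $z'$, the variable $u=24sB(z')/\mathcal E(z')$ is centered, and $|u|\le Ch^2\le\frac12$. Hoeffding's lemma and the inequality $-\log(1-u)\le u+u^2$ give

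$$
\mathbb E\big[(\mathcal E(z')/\mathcal E_\tau(z'))^q\big]\le e^{Cq^2h^4}. \tag{5.1}
$$

*Step 2: forward estimate.* Let $\delta=\gamma h\sqrt{\mathcal V}+\eta$. By (3.1), $x^+-x^\circ=O(h\delta)$ and $v^+-v^\circ=O(\delta)$. By (3.2), the values of $\mathcal E_\tau-\mathcal V$ at $z^+$ and $z^\circ$ differ by $O(h^2\delta(\sqrt{\mathcal V}+\delta))$, which is negligible in the sense of Lemma 3.1. For $\gamma\ge Ch^3$, Lemmas 3.1 and 3.2 now give

$$
\mathcal E_\tau(z^+)\le(1-c\gamma h)\mathcal E(z)+(\widetilde\Delta-\mathbb E\widetilde\Delta)+\mathcal N+C\big(\gamma h(1+D)+\eta^2\big).
$$

Divide by $\mathcal E(z)$, use $t^q\le e^{q(t-1)}$, and separate the three random terms by Hölder's inequality. Hoeffding's lemma and the Gaussian bounds show that, for $\mathcal E(z)\ge Cq$,

$$
\mathbb E\,\mathcal E_\tau(z^+)^q\le\mathcal E(z)^q\exp\Big(-cq\gamma h+Cq^2h^4+\frac{Cq\gamma h(q+D+d)}{\mathcal E(z)}\Big).
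$$

The left side is bounded on sublevel sets of $\mathcal E$. After decreasing $c$, there is thus a finite $C_*$, independent of $z$, with

$$
\mathbb E\,\mathcal E_\tau(z^+)^q\le e^{-cq\gamma h+Cq^2h^4}\mathcal E(z)^q+C_*\qquad\text{for all }z. \tag{5.2}
$$

*Step 3: densities.* For fixed $\tau$ and fixed noise, the step $\mathsf F:z\mapsto z^+$ differs from the identity by an $O(h)$-Lipschitz map, so it is a bi-Lipschitz bijection. Almost everywhere its Jacobian is $\mathsf J=\prod_i\det A_{a_i}(\tau)$, where the $a_i$ are the eigenvalues of $\nabla^2U(Y)$. By (2.4), $\mathsf J\ge e^{-C\gamma hd}$.

For $k\ge1$, let $f_k$ be the density of $Z_k$, so that $f_{k+1}(z')=\mathbb E[(f_k/\mathsf J)(\mathsf F^{-1}z')]$. The Cauchy–Schwarz inequality and (5.1) give

$$
f_{k+1}(z')^2\mathcal E(z')^q\le e^{Cq^2h^4}\,\mathbb E\big[(f_k/\mathsf J)^2(\mathsf F^{-1}z')\,\mathcal E_\tau(z')^q\big].
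$$

Integrate, substitute $z'=\mathsf F(z)$, and apply (5.2). With $I_k=\int f_k^2\mathcal E^q$, we obtain

$$
I_{k+1}\le e^{C\gamma hd-cq\gamma h+Cq^2h^4}I_k+C_*'\int f_k^2,
$$

where $C_*'$ is finite and independent of $k$.

Choose $q=C_2d$ with $C_2\ge4$ sufficiently large. The exponent is then negative whenever $\gamma\ge Cdh^3$ with $C$ large. By Lemma 2.1, the integrals $\int f_k^2$ are uniformly bounded. Also $I_1<\infty$, because $f_1$ is bounded and has all moments. Hence $\sup_kI_k<\infty$.

Finally, $\mathcal E$ grows quadratically on $\mathbb R^{2d}$ and $q-2>d$. Therefore

$$
\mathbb E\mathcal E(Z_k)\le I_k^{1/2}\Big(\int\mathcal E^{2-q}\Big)^{1/2}
$$

is bounded in $k$. ∎

## 6 Proof of Theorem 4.3: instability in high dimension

The idea is to place a thin bump in the potential across the path of each step. A straight predictor crossing the bump feels zero mean force. The force is correlated with $\tau$, however, and the position update turns this correlation into an outward displacement of relative size $h^3$. For this to repeat, the chain must meet every bump with relative precision $o(h)$. Its random fluctuations are much larger than that, so we spread them over many frequencies. The proof has three steps.

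- First, we construct an expanding reference orbit and the potential (Lemma 6.1).
- Second, we expand one step around this orbit (Lemma 6.2).
- Finally, martingale concentration keeps the chain near the orbit. As in [7], a dilation makes the Brownian noise negligible.

### 6.1 Construction of the potential

Let $M$ be a large absolute constant, fixed in Lemma 6.1, and assume $\gamma\le h^2/M$. Put

$$
\ell=\log\tfrac1h,\qquad\varepsilon=\ell^{-1/6},\qquad J=\lfloor\ell^2/(2h)\rfloor,\qquad N=\lceil6\pi J/h\rceil,\qquad n=\lceil Mh^{-3}\rceil .
$$

Asymptotic notation refers to $h\to0$. It may depend on $M$, but it is uniform in $\gamma$ and in the step index.

It suffices to treat $d=2J$, since further coordinates can be given a quadratic potential. Identify $\mathbb R^{2J}$ isometrically with $\mathbb C^J$, equipped with the inner product $\langle f,g\rangle=J^{-1}\operatorname{Re}\sum_j\bar f_jg_j$. Products and quotients of vectors are taken componentwise. For vectors, $O(\cdot)$ refers to $\|\cdot\|_\infty$ unless another norm is named.

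**Frequencies.** For $1\le j\le J$ and $k\in\mathbb Z$, let

$$
\omega_j=\frac{2\pi(J+j)}{Nh},\qquad E_k=(e^{ikh\omega_j})_{j\le J}.
$$

The $\omega_j$ are equally spaced and asymptotically fill $[\frac13,\frac23]$, and $E_{k+N}=E_k$. Define

$$
L_{l,I}(g)=\frac1J\sum_{j\le I}(E_lg)_j,\qquad\|g\|_*=\max_{l\in\mathbb Z,\ I\le J}|L_{l,I}(g)|,\qquad\|f\|_{BV}=\|f\|_\infty+\sum_{j<J}|f_{j+1}-f_j| .
$$

There are $NJ$ functionals $L_{l,I}$, and $\|E_kg\|_*=\|g\|_*\le\|g\|_\infty$. Summation by parts and the formula for a geometric sum give

$$
\|fg\|_*,\ |\langle f,g\rangle|\le\|f\|_{BV}\|g\|_*,\qquad|L_{l,I}(f)|\le C\|f\|_{BV}\,w(l), \tag{6.1}
$$

where $w(l)=\min\{1,(h\operatorname{dist}(l,N\mathbb Z))^{-1}\}$. Over one period, $\sum w^2=O(1/h)$ and $\sum w=O(\ell/h)$. Hence, over any $2n$ consecutive integers,

$$
\sum w^2=O(n/J),\qquad\sum w=O(\ell n/J). \tag{6.2}
$$

**Normal coordinates.** Since $\gamma h=O(h^3)$, formula (2.3) gives

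$$
\bar A_a=I+h\begin{pmatrix}0&1\\-a&0\end{pmatrix}+O(h^2),\qquad A_a(\tau)-\bar A_a=h^2as\begin{pmatrix}1&0\\0&-1\end{pmatrix}+O(h^3). \tag{6.3}
$$

For $a\in[\frac1{20},1]$, the eigenvalues of $\bar A_a$ have arguments $\pm h\sqrt a+O(h^2)$. By the intermediate value theorem, there is $a_j=\omega_j^2+O(h)$ for which the eigenvalues are exactly $\rho_je^{\pm ih\omega_j}$ with $\rho_j>0$. The eigenvectors are $(1,\pm i\omega_j+O(h))$. By (2.4),

$$
\rho_j=\rho+O(h^4),\qquad\rho:=\sqrt{\Psi_1(h)}\in[1-h^3/M,1].
$$

Let $A(\tau)$ and $\bar A$ act on the $j$-th component through $A_{a_j}(\tau)$ and $\bar A_{a_j}$. The coordinates of $z=(x,v)$ in the eigenbasis are

$$
\mathsf P_\pm z=\tfrac12(x\mp iv/\omega)+O(h)z. \tag{6.4}
$$

Here $O(h)$ is a deterministic linear map acting componentwise, and $x=\mathsf P_+z+\mathsf P_-z$ exactly.

**Reference orbit.** Put $\sigma=2h^{-3}(e^{1/n}-\rho)\in[1/M,6/M]$, and define $\hat z=(\hat x,\hat v)$ by

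$$
e^{1/n}E_1\hat z=\bar A\hat z+\sigma h^3(\mathbf 1,0). \tag{6.5}
$$

Applying $\mathsf P_\pm$ gives $\mathsf P_+\hat z=\mathbf 1+O(h)$ and $\mathsf P_-\hat z=O(h^2)$. Thus $\hat x=\mathbf 1+O(h)$ and $\hat v=i\omega+O(h)$. The reference orbit is $r_kE_k\hat z$, where $r_k=r_0e^{k/n}$ and $r_0$ is chosen in Section 6.3.

**Bumps.** Choose a real vector $u=c_1(\omega-c_2\mathbf 1)$ with

$$
\langle u,1/\omega\rangle=0,\qquad\langle u,\omega\rangle=1 .
$$

Here $c_2$ is the harmonic mean of the $\omega_j$, and $1/c_1$ is at least their variance. Hence $\|u\|_{BV}$ is bounded by an absolute constant. For $y\in\mathbb C^J$, define

$$
S=\langle\mathbf 1,y\rangle,\qquad T=\langle iu,y\rangle,\qquad R=\langle iu,\hat v\rangle+\langle\omega u,y\rangle,\qquad K=\langle i\omega^2u,y\rangle,\qquad\theta=\frac T{hR}.
$$

By the choice of $u$, both $S$ and $T$ vanish on the real plane

$$
\mathcal H=\operatorname{span}_{\mathbb R}\{i/\omega,\ u/\omega\}.
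$$

Fix a smooth odd function $\varphi$ supported in $[-\frac14,\frac14]$ with $\int t\varphi(t)\,dt=1$. Fix a smooth cutoff $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Set

$$
F(y)=\sigma h\,S\,\varphi(\theta)\,(1+2h\theta K)\,\chi(S/h)\,\chi(|y|/\varepsilon),
$$

with $F=0$ for $|y|\ge2\varepsilon$. With $\hat c=\hat x+\frac h2\hat v$, the potential is

$$
U(x)=\tfrac12\langle x,ax\rangle+\sum_{k\ge0}r_k^2F(y_k(x)),\qquad y_k(x)=r_k^{-1}E_{-k}x-\hat c . \tag{6.6}
$$

Let $\mathcal C_k$ be the set of $x$ for which $y=y_k(x)$ satisfies $|y|\le2\varepsilon$, $|S|\le2h$ and $|T|\le\frac23h$.

**Lemma 6.1.** *For $M$ large and $h$ small, $\mathcal C_k$ contains the support of the $k$-th term of the sum in (6.6) and meets the support of no other term. Moreover, $U$ is smooth, $U(0)=0$, $\nabla U(0)=0$ and $\frac1{10}I\preceq\nabla^2U\preceq I$.*

**Proof.** On the support of $F$ we have $R=1+o(1)$, so $|T|\le(\frac14+o(1))h$. This proves the inclusion.

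Suppose that $x\in\mathcal C_k$ lies in the support of the term with index $k'\ne k$. Put $y=y_k(x)$, $y'=y_{k'}(x)$ and $t=r_k/r_{k'}$. Choose $l\equiv k'-k\pmod N$ with $|l|\le N/2$. Then

$$
y'+\hat c=tE_{-l}(y+\hat c).
$$

Both $y+\hat c$ and $y'+\hat c$ are within $o(1)$ of $\mathbf 1$ in the Euclidean norm. Hence $t=1+o(1)$ and $|E_l-\mathbf 1|=o(1)$. By (6.1), this forces $hl=O(1)$. The Riemann sum approximation

$$
|E_l-\mathbf 1|^2=12\int_{1/3}^{2/3}\sin^2(hl\omega/2)\,d\omega+o(1)
$$

then forces $hl=o(1)$.

Apply $T$ to the identity $y'-ty=t(E_{-l}-\mathbf 1)(y+\hat c)+(t-1)\hat c$. Since $T(\hat c)=O(h)$, we get

$$
T(y')-tT(y)=-hl(1+o(1))+o(h).
$$

The left side has modulus at most $(\frac14+\frac23+o(1))h$, so $l=0$. Applying $S$ to the same identity now gives $|t-1|=O(h)$. But $k'-k$ is a nonzero multiple of $N$, so $|t-1|\ge N/(2n)\asymp h\ell^2$. This is a contradiction.

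The sum in (6.6) is locally finite and vanishes near $0$. Write $F$ as $\sigma h^2$ times the product of

$$
(S/h)\chi(S/h),\qquad\varphi(\theta),\qquad1+2h\theta K,\qquad\chi(|y|/\varepsilon).
$$

On the support of $F$, the $j$-th derivative of each factor is at most $Ch^{-j}$ for $j\le2$, with $C$ independent of $M$ once $h$ is small. Thus $\|\nabla^2F\|\le C\sigma\le1/100$ for $M$ large. The supports are disjoint and $a_j\in[\frac19-o(1),\frac49+o(1)]$, so the Hessian bounds follow. ∎

### 6.2 One-step analysis

Write $Z_k=r_kE_k(\hat z+\mathsf z_k)$. We maintain a decomposition

$$
\mathsf P_+\mathsf z_k=\nu_k+\alpha_k,\quad\nu_k\in\mathcal H,\qquad\mathsf P_-\mathsf z_k=\beta_k,
$$

and measure the deviation from the reference orbit by

$$
\mathsf m_k=\max\Big\{\frac{\|\nu_k\|_{BV}}{h^{0.45}},\ \frac{\|\alpha_k\|_\infty}{h^{0.4}},\ \frac{\|\beta_k\|_\infty}{h^{0.4}},\ \frac{\|\alpha_k\|_*}{\varepsilon h},\ \frac{\|\beta_k\|_*}{\varepsilon^2h}\Big\}.
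$$

Put $\varrho=\rho e^{-1/n}$.

**Lemma 6.2.** *Suppose that $\mathsf m_k\le2$, and omit the Brownian terms from step $k$. The decomposition can then be continued so that*

$$
\begin{aligned}
\nu_{k+1}&=\varrho\,\nu_k+p_k,\\
\alpha_{k+1}&=\varrho\,\alpha_k+h^2s\,\omega^2\beta_k+\mathcal R_k,\\
\beta_{k+1}&=\varrho E_{-2}\beta_k+h^2s\,\omega^2\alpha_k+f_k+\mathcal R_k',
\end{aligned}\tag{6.7}
$$

*where*

$$
\begin{aligned}
\|p_k\|_{BV},\ \|f_k\|_{BV}&=O(h^2),&\|\mathbb Ep_k\|_{BV}&=O(\varepsilon h^{3.45}),&\|\mathbb Ef_k\|_{BV}&=O(h^{3.45}),\\
\mathcal R_k,\ \mathcal R_k'&=O(h^3),&\mathbb E\mathcal R_k&=O(\varepsilon^2h^4),&\mathbb E\mathcal R_k'&=O(h^{4.4}).
\end{aligned}
$$

**Proof.** We drop the index $k$ and write $\mathsf z=(\mathsf x,\mathsf v)$.

*Step 1: the predictor.* We have

$$
\mathsf x=\nu+\alpha+\beta,\qquad\mathsf v=i\omega(\mathsf x-2\beta)+O(h^{1.4}). \tag{6.8}
$$

By (6.1), the inner products of $\mathsf x$ and $\mathsf v$ with any vector of bounded $BV$-norm are $O(h^{0.45})$. Since $S$ and $T$ vanish on $\mathcal H$, both $S(\mathsf x)$ and $T(\mathsf x)$ are $O(\varepsilon h)$. In local coordinates, the predictor is

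$$
y_k(Y)=\mathsf x+\tfrac h2\mathsf v+sh(\hat v+\mathsf v)+O(h^4).
$$

Up to $O(h^4)$, each of $S,T,R,K$ at this point is affine in $s$. Write $S=S_0+sS_1$, and likewise for the others. Using $\hat v=i\omega+O(h)$ and (6.8), we find

$$
\begin{aligned}
S_0&=O(\varepsilon h),&S_1&=O(h^{1.45}),\\
T_0&=O(\varepsilon h),&T_1&=hR_0\,(1+O(\varepsilon^2h)),\\
R_0&=1+O(h^{0.45}),&R_1&=-hK_0+O(h^2),\\
K_0&=O(h^{0.45}),&K_1&=O(h).
\end{aligned}
$$

The formula for $T_1$ uses $\langle iu,i\omega\mathsf x\rangle=\langle\omega u,\mathsf x\rangle$. The formula for $R_1$ uses $\langle\omega u,i\omega\mathsf x\rangle=-K(\mathsf x)$. Dividing $T$ by $hR$ gives

$$
\theta=\bar\theta+hK_0s^2+O(\varepsilon h^{1.45}),\qquad\bar\theta=\theta_0+\theta_1s,
$$

where $\theta_0=O(\varepsilon)$ and $\theta_1=1+O(\varepsilon^2h)$ do not depend on $s$. In particular, $Y\in\mathcal C_k$, and both cutoffs equal $1$ near $y_k(Y)$.

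*Step 2: the force of the bump.* Differentiating $F$ gives

$$
\mathsf g:=\nabla F(y_k(Y))=P\,\mathbf 1+Q\,(iu-h\theta\,\omega u)+Q'\,i\omega^2u,
$$

with the real coefficients

$$
\begin{aligned}
P&=\sigma h\varphi(\theta)(1+2h\theta K)\\
&=\sigma h\varphi(\bar\theta)+\sigma h^2K_0\big[s^2\varphi'(\bar\theta)+2\bar\theta\varphi(\bar\theta)\big]+O(\varepsilon h^{2.45}),\\
Q&=\sigma\tfrac SR\big[\varphi'(\theta)+2hK(\varphi(\theta)+\theta\varphi'(\theta))\big]\\
&=\sigma R_0^{-1}(S_0+sS_1)\varphi'(\bar\theta)+O(\varepsilon h^{2.45}),\\
Q'&=2\sigma h^2S\,\theta\varphi(\theta).
\end{aligned}
$$

Thus $P=O(h)$, $Q=O(\varepsilon h)$ and $Q'=O(h^3)$.

As $s$ ranges over $[-\frac12,\frac12]$, the variable $\bar\theta$ crosses the whole support of $\varphi$. A change of variables gives the exact identities

$$
\mathbb E\varphi(\bar\theta)=\mathbb E\varphi'(\bar\theta)=\mathbb E[s\varphi'(\bar\theta)]=0,\qquad\mathbb E[s\varphi(\bar\theta)]=\theta_1^{-2},\qquad\mathbb E[s^2\varphi'(\bar\theta)]=-2\theta_1^{-3}.
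$$

In particular, the bracket in $P$ has mean $2\theta_1^{-1}-2\theta_1^{-3}=O(h)$. Consequently,

$$
\begin{aligned}
\mathbb EP,\ \mathbb EQ&=O(\varepsilon h^{2.45}),&\mathbb E[sP]&=\sigma h+O(\varepsilon^2h^2),\\
\mathbb E[sQ]&=O(h^{1.45}),&\mathbb E[(s-\theta)Q]&=O(\varepsilon^2h^2),\\
\mathbb E[s\theta Q]&=-2\sigma S_0+O(h^{1.45}),&\mathbb EQ'&=2\sigma h^2S_0+O(h^{3.45}).
\end{aligned}\tag{6.9}
$$

For the right entry of the second line, we used $\theta-s=\theta_0+O(\varepsilon^2h)$ and the bound on $\mathbb EQ$.

*Step 3: the recursion.* Subtracting (6.5) from the step yields

$$
e^{1/n}E_1\mathsf z^+=\bar A\mathsf z+(A(\tau)-\bar A)(\hat z+\mathsf z)+\mathsf f+O(h^5), \tag{6.10}
$$

where

$$
\mathsf f=(\mathsf f^x,\mathsf f^v)=\big(h^2(s-\tfrac12)\mathsf g-\sigma h^3\mathbf 1,\ -h\mathsf g\big).
$$

By Step 2, $\|\mathsf f\|_{BV}=O(h^2)$, $\|\mathbb E\mathsf g\|_{BV}=O(h^{2.45})$ and $\|\mathbb E\mathsf f\|_{BV}=O(h^{3.45})$. Define

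$$
p=\frac{ih}{2\omega}(P\,\mathbf 1+Q\,iu)\in\mathcal H,\qquad f=h^2s\,\omega^2(\mathbf 1+\nu)+\tfrac12(\mathsf f^x+i\mathsf f^v/\omega).
$$

These vectors satisfy the stated bounds. We now apply $e^{-1/n}E_{-1}\mathsf P_\pm$ to the three main terms of (6.10).

The first term gives $\varrho(\nu+\alpha)$ and $\varrho E_{-2}\beta$. The errors are $O(h^{4.4})$, because $\rho_j=\rho+O(h^4)$.

By (6.3) and (6.4), the second term gives $h^2s\,\omega^2\beta$ and $h^2s\,\omega^2(\mathbf 1+\nu+\alpha)$. The errors are $O(h^3)$ and have mean zero.

The third term gives $\frac12(\mathsf f^x\mp i\mathsf f^v/\omega)$. The errors are deterministic $O(h)$ maps applied to $\mathsf f$, so they are $O(h^3)$ with mean $O(h^{4.45})$. This proves the formula for $\beta_{k+1}$.

It remains to compare $\mathsf f^x-i\mathsf f^v/\omega$ with $2p$. Their difference is $O(h^3)$, and its mean is

$$
h^2\big(\mathbb E[sP]-\sigma h\big)\mathbf 1+h^2\,\mathbb E[(s-\theta)Q]\,iu-\big(h^3\,\mathbb E[s\theta Q]+h\,\mathbb EQ'\big)\,\omega u+O(h^{4.45}).
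$$

By (6.9), the multiples of $S_0$ in the third term cancel, and the whole expression is $O(\varepsilon^2h^4)$. Defining $\nu_{k+1}=\varrho\nu+p$ completes the proof. ∎

### 6.3 Completion of the proof

Start a block of $n$ steps with $\mathsf m_0\le1$, counting indices from the start of the block. We claim that, with conditional probability at least $\frac12$,

$$
\max_{k\le n}\mathsf m_k\le2\qquad\text{and}\qquad\mathsf m_n\le1. \tag{6.11}
$$

*Brownian terms.* Since $\nabla U$ is Lipschitz, these terms change $\mathsf z_{k+1}$ by at most $C_h\eta/r_0$ in the supremum norm, where $C_h$ depends only on $h$. We assign this change to $\alpha_{k+1}$ and $\beta_{k+1}$. By Markov's inequality, $r_0$ can be chosen so large that, with probability at least $\frac34$, the norms of these changes sum to at most $h^2$ over the block.

*Remaining terms.* Set the increments in (6.7) to zero from the first time that $\mathsf m_k>2$. Solve the recursions by variation of constants, and split each increment into its conditional mean and a martingale difference.

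Apply the Azuma–Hoeffding inequality, for each $k\le n$, to the two coordinates in $\mathcal H$, to each component, and to each functional $L_{l,I}$. The number of these sums is polynomial in $1/h$. Hence, with probability at least $\frac34$, each martingale sum is at most $C\sqrt\ell$ times the Euclidean norm of its sequence of increment bounds.

The propagator of $\beta$ over $j$ steps is $\varrho^jE_{-2j}$. By (6.1), the contribution of $f_{k-1-j}$ to $L_{l,I}(\beta_k)$ therefore carries the factor $w(l-2j)$, and (6.2) applies. The terms $h^2s\,\omega^2\alpha$ and $h^2s\,\omega^2\beta$ are centered, and they are $O(h^3)$ in the norm $\|\cdot\|_*$.

On both good events, and up to and including the exit time, we obtain

$$
\begin{aligned}
\|\nu_k\|_{BV}&\le\varrho^kh^{0.45}+O\big(\sqrt{\ell h}+\varepsilon h^{0.45}\big),\\
\|\alpha_k\|_\infty,\ \|\beta_k\|_\infty&\le\varrho^kh^{0.4}+O\big(\sqrt{\ell h}+h^{0.45}\big),\\
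\|\alpha_k\|_*&\le\varrho^k\varepsilon h+O\big(\sqrt\ell\,h^{1.5}+\varepsilon^2h\big),\\
\|\beta_k\|_*&\le\varrho^k\varepsilon^2h+O\big(h^2\sqrt{\ell n/J}+h^{3.45}\ell n/J+\sqrt\ell\,h^{1.5}+h^{1.4}\big).
\end{aligned}
$$

Since $n/J\asymp h^{-2}\ell^{-2}$, the last error is $O(h\ell^{-1/2})=O(\varepsilon^3h)$. Altogether,

$$
\mathsf m_k\le\varrho^k+O(\varepsilon).
$$

For small $h$ no exit occurs, and $\mathsf m_n\le e^{-1}+O(\varepsilon)\le1$. This proves (6.11).

*Iteration.* The estimate applies to every block. Starting from $\mathsf m_0\le1$, the first $j$ blocks therefore all satisfy (6.11) with probability at least $2^{-j}$. On that event, $|X_k|\ge r_k/2$ for all $k\le jn$. Hence

$$
\mathbb E|X_k|\ge\tfrac14r_0\,(e/2)^{k/n}.
$$

The initial states with $\nu_0=0$ and $\mathsf m_0\le1$ form a neighborhood of $r_0\hat z$. By Lemma 2.1, a chain with any initial law enters this neighborhood in one step with positive probability. Since $n\asymp h^{-3}$, the growth rate in Theorem 4.3 follows. The remaining assertions follow from this growth, because $\pi$ has a finite first moment. ∎

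## 7 Conclusion

Dropping the force from the randomized predictor preserves the order of convergence, but it weakens stability at low friction. The critical friction of ALUM and the LC-RIs has order $h^3$ in bounded dimension. It reaches order $h^2$ at dimension $1/h$, up to a logarithmic factor, so neither Gaussian targets nor low-dimensional tests can reveal the loss. Recycling the previous gradient removes it without any additional gradient or Gaussian per step.

For dimensions between these two regimes, the upper bound $dh^3$ is proved here but a matching lower bound is not. The potential in Theorem 4.3 depends on $h$ and $\gamma$ and is quadratic on a large ball. It therefore obstructs uniform-in-time Wasserstein bounds and moment relaxation from cold starts, but it does not exclude warm-start guarantees in total variation.
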